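# Sharp step-size conditions for the forward-reflected-backward splitting method in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a 2-uniformly convex, uniformly smooth Banach space with convexity constant $\mu$ and weakly sequentially continuous duality mapping. We study the forward-reflected-backward method, with an arbitrary bounded sequence of positive steps, for a solvable inclusion $0\in Ax+Bx$, where $A$ is maximally monotone and $B$ is monotone and $L$-Lipschitz. We prove weak convergence under two conditions. The first is $\mu L\varrho<1$, where $\varrho$ is the essential norm of the Jacobi matrix formed from the steps. The second is that some subsequence of the steps stays away from zero, and that the steps between its consecutive members have bounded sums. Apart from the borderline $\mu L\varrho=1$, both conditions are necessary for convergence throughout this class of spaces, for every $\mu>1$ and every individual step sequence. In particular, the Brézis–Lions theorem on the proximal point algorithm does not extend to this class.

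**Keywords:** maximally monotone operators; forward-reflected-backward splitting; variable step sizes; 2-uniformly convex spaces; renorming

**Mathematics Subject Classifications:** 47H05; 47J25; 46B03; 65K15

## 1. Introduction

Throughout, $E$ is a real Banach space, $A:E\to2^{E^*}$ is maximally monotone, and $B:E\to E^*$ is monotone and $L$-Lipschitz. We consider the problem

$$\text{find } x\in\Omega:=(A+B)^{-1}(0),\qquad\text{where }\Omega\ne\emptyset. \tag{1}$$

It includes composite convex minimization, variational inequalities and convex–concave saddle-point problems. For saddle-point problems $B$ is typically not cocoercive, and the forward–backward method [11, 15] may diverge. Tseng [17] restored convergence by evaluating $B$ twice per iteration. Malitsky and Tam [12] showed that in Hilbert spaces one evaluation is enough. In a Banach space with normalized duality mapping $J$, their *forward-reflected-backward* method reads

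$$x_{n+1}=(J+\lambda_nA)^{-1}\big(Jx_n-\lambda_nBx_n-\lambda_{n-1}(Bx_n-Bx_{n-1})\big),\qquad n\ge0. \tag{2}$$

For $\mu\ge1$, let $\mathcal E_\mu$ be the class of 2-uniformly convex, uniformly smooth spaces in which $J$ is weakly sequentially continuous and

$$\|x-y\|^2\le\mu\,\phi(x,y)\quad\text{for all }x,y,\qquad \phi(x,y):=\|x\|^2-2\langle Jy,x\rangle+\|y\|^2. \tag{3}$$

Bello, Okeke, Isyaku and Omojola [3, Theorem 3.2] proved that (2) converges weakly to a solution if $E\in\mathcal E_\mu$ and, for some $\epsilon>0$,

$$\epsilon\le\lambda_n\le\frac{1-2\epsilon}{2\mu L}. \tag{4}$$

Izuchukwu, Reich and Shehu [9] studied a Bregman version. Their steps are either constant, under the analogous bound, or adaptive with a positive limit. Further linesearch and adaptive rules in Hilbert or Euclidean spaces appear in [13, 14]. Shehu [16] showed that the bound $1/(2L)$ is sharp for constant steps in Hilbert spaces. For $B=0$, the Banach space theorem of Kamimura, Kohsaka and Takahashi [10] assumes $\liminf\lambda_n>0$, whereas in Hilbert spaces Brézis and Lions [6] need only $\sum\lambda_n^2=\infty$.

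In this paper we determine what can replace (4). Let $\{\lambda_n\}_{n\ge-1}$ be any bounded sequence of positive numbers, and put

$$\varrho:=\lim_{N\to\infty}\ \sup\Big\{2\sum_{n\ge N}\lambda_nd_nd_{n+1}:\ d_n\ge0,\ \sum_n d_n^2\le1\Big\}.$$

This is the essential norm of the Jacobi matrix with zero diagonal and off-diagonal entries $\lambda_n$. We also use the recurrence condition

$$\text{there are } n_1<n_2<\cdots\ \text{ with }\ \inf_k\lambda_{n_k}>0\ \text{ and }\ \sup_k\sum_{n_k\le n<n_{k+1}}\lambda_n<\infty. \tag{R}$$

We prove the following.

- If $\mu L\varrho<1$ and (R) holds, then (2) converges weakly to a solution in every $E\in\mathcal E_\mu$ (Theorem 3.2).
- If $\mu>1$ and (R) fails, then weak convergence to a solution fails for some problem in some $E\in\mathcal E_\mu$, even with $B=0$ (Theorem 3.5).
- If $\mu>1$ and $\mu L\varrho>1$, then $\|x_n\|\to\infty$ for some problem in some $E\in\mathcal E_\mu$ (Theorem 3.6).

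The first result contains the theorem of [3]. It allows individual steps arbitrarily close to $1/(\mu L)$, twice the bound in (4), and it allows the steps to tend to zero along a set of indices of density one. The other two results show that, when $\mu>1$, no further bounded step sequence can be admitted, except possibly on the borderline $\mu L\varrho=1$. We leave that borderline open, and we do not claim necessity in Hilbert spaces.

The convergence proof uses the Lyapunov function of [3, 12], with the cross terms estimated jointly. Most of the work lies in the counterexamples, where we prescribe an orbit and then construct a norm that produces it. Building convex functions around prescribed orbits is a known technique; see [5, 8].

## 2. Preliminaries

A space $E$ is *2-uniformly convex* if its modulus of convexity satisfies $\delta_E(\epsilon)\ge c\epsilon^2$ for some $c>0$. In a smooth space, $J$ is the Gâteaux derivative of $\frac12\|\cdot\|^2$. It is *weakly sequentially continuous* if $x_n\rightharpoonup x$ implies $Jx_n\rightharpoonup Jx$. Hilbert spaces belong to $\mathcal E_1$.

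**Lemma 2.1** ([1, 2, 7]).

1. *$E$ is uniformly smooth if and only if $J$ is single-valued and uniformly norm-to-norm continuous on bounded sets.*
2. *If $E$ is smooth and 2-uniformly convex, then (3) holds for some $\mu\ge1$. Moreover, $(J+\lambda A)^{-1}$ is single-valued and everywhere defined for $\lambda>0$, and $A+B$ is maximally monotone.*

The next lemma is the usual Opial-type argument, as in [3, 10].

**Lemma 2.2.** *Let $E\in\mathcal E_\mu$ and let $\{x_n\}$ be bounded. Suppose that all its weak cluster points lie in $\Omega$ and that $\lim\phi(p,x_n)$ exists for each $p\in\Omega$. Then $\{x_n\}$ converges weakly to a point of $\Omega$.*

**Proof.** Let $p,q$ be weak cluster points. Since $\phi(p,x_n)-\phi(q,x_n)$ converges, so does $\langle Jx_n,p-q\rangle$. Limits along the two subsequences give $\langle Jp-Jq,p-q\rangle=0$. Hence $\phi(p,q)+\phi(q,p)=0$, and $p=q$. ∎

**Lemma 2.3.** $\ \limsup\lambda_n\le\varrho\le\limsup(\lambda_{n-1}+\lambda_n)$.

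**Proof.** For the first inequality take $d_n=d_{n+1}=2^{-1/2}$. For the second use $2d_nd_{n+1}\le d_n^2+d_{n+1}^2$. ∎

## 3. Main results

The steps are always positive and bounded, and $\{x_n\}$ is generated by (2) from points $x_{-1},x_0\in E$.

**Theorem 3.1.** *Let $E$ be 2-uniformly convex and uniformly smooth and satisfy (3). Let $A,B$ be as in (1), and suppose that $\mu L\varrho<1$. Then $\{x_n\}$ is bounded, $\sum\phi(x_{n+1},x_n)<\infty$, and $\lim\phi(p,x_n)$ exists for every $p\in\Omega$.*

**Proof.** Put

$$\zeta_n=\lambda_{n-1}(Bx_n-Bx_{n-1}),\qquad z_n=Jx_n-\zeta_n,\qquad w_{n+1}=\frac{z_n-z_{n+1}}{\lambda_n}.$$

Then (2) says that $w_{n+1}\in(A+B)x_{n+1}$. Define

$$V_n(u)=\phi(u,x_n)+2\langle\zeta_n,u-x_n\rangle,\qquad r_n=V_n(x_{n+1}).$$

The function $V_n-V_{n+1}$ is affine with slope $-2\lambda_nw_{n+1}$, and $V_{n+1}(x_{n+1})=0$. Therefore

$$V_n(u)-V_{n+1}(u)=r_n+2\lambda_n\langle w_{n+1},x_{n+1}-u\rangle\qquad(u\in E). \tag{5}$$

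Let $d_n=\phi(x_{n+1},x_n)^{1/2}$. By (3),

$$|V_n(u)-\phi(u,x_n)|\le2\mu L\lambda_{n-1}d_{n-1}\,\phi(u,x_n)^{1/2}. \tag{6}$$

Choose $\theta<1$ and $N$ such that $\mu L$ times the $N$th supremum in the definition of $\varrho$ is at most $\theta$. Let $p\in\Omega$ and $M>N$, and put $D=\phi(p,x_{M+1})^{1/2}$. For $u=p$, the last term of (5) is nonnegative. Summing (5) and using (6), we get

$$\begin{aligned}
V_{N+1}(p)+d_N^2&\ge\sum_{n=N}^Md_n^2+D^2-2\mu L\Big(\sum_{n=N}^{M-1}\lambda_nd_nd_{n+1}+\lambda_Md_MD\Big)\\
&\ge(1-\theta)\Big(\sum_{n=N}^Md_n^2+D^2\Big).
\end{aligned}$$

Thus $\{x_n\}$ is bounded and $\sum d_n^2<\infty$. It follows that $\zeta_n\to0$ and, by (6), that $\sum|r_n|<\infty$. The sequence $V_n(p)$ is bounded below and satisfies $V_{n+1}(p)\le V_n(p)+|r_n|$, so it converges. Hence so does $\phi(p,x_n)$. ∎

We record two further consequences of summing (5), with $u=p\in\Omega$ and with $u=x_n$, respectively:

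$$\sum_j\lambda_j\langle w_{j+1},x_{j+1}-p\rangle<\infty, \tag{7}$$

$$\phi(x_n,x_m)\le o(1)+2\sum_{j=n}^{m-1}\lambda_j\langle w_{j+1},x_n-x_{j+1}\rangle\qquad(m\ge n). \tag{8}$$

Here $o(1)$ tends to zero as $n\to\infty$, uniformly in $m\ge n$.

**Theorem 3.2.** *Let $E\in\mathcal E_\mu$ and let $A,B$ be as in (1). If $\mu L\varrho<1$ and (R) holds, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

**Proof.** Theorem 3.1 and Lemma 2.1 give $z_n-z_{n+1}\to0$. Since $\inf\lambda_{n_k}>0$, we get $w_{n_k+1}\to0$. By monotonicity and boundedness,

$$\langle w_{j+1},x_n-x_{j+1}\rangle\le\langle w_n,x_n-x_{j+1}\rangle\le C\|w_n\|.$$

Insert this in (8) with $n=n_k+1$. Then (R) and (3) yield

$$\max_{n_k<m\le n_{k+1}}\|x_m-x_{n_k+1}\|\to0.$$

So every weak cluster point $\bar x$ of $\{x_n\}$ is a weak cluster point of $\{x_{n_k+1}\}$. For $v\in(A+B)u$, passing to the limit in $\langle v-w_{n_k+1},u-x_{n_k+1}\rangle\ge0$ gives $\langle v,u-\bar x\rangle\ge0$. By maximality $\bar x\in\Omega$, and Lemma 2.2 applies. ∎

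Lemma 2.3 gives a criterion that is easy to check.

**Corollary 3.3.** *Let $E\in\mathcal E_\mu$ and let $A,B$ be as in (1). If*

$$\liminf(\lambda_{n-1}+\lambda_n)>0\qquad\text{and}\qquad\mu L\limsup(\lambda_{n-1}+\lambda_n)<1,$$

*then $\{x_n\}$ converges weakly to a point of $\Omega$. In a Hilbert space this holds with $\mu=1$.*

**Remark 3.4.** The proof in [9] uses, in place of weak continuity, the inequality $\limsup\phi(p,x_n)<\limsup\phi(q,x_n)$ for $x_n\rightharpoonup p\ne q$ (Lemma 2.4 there, for the kernel $\frac12\|\cdot\|^2$). This inequality forces $J$ to be weakly sequentially continuous. Indeed, if $x_n\rightharpoonup p$ and $Jx_n\rightharpoonup Jq$ with $q\ne p$, then $\phi(p,x_n)-\phi(q,x_n)\to\phi(p,q)>0$.

We now turn to necessity.

**Theorem 3.5.** *Let $\mu>1$ and suppose that (R) fails. Then there are $E\in\mathcal E_\mu$, a problem (1) with $B=0$, and starting points for which $\{x_n\}$ does not converge weakly to a solution. If $\sum\lambda_n=\infty$, they can be chosen so that $\{x_n\}$ has no weak limit.*

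**Theorem 3.6.** *Let $\mu>1$ and $\mu L\varrho>1$. Then there are $E\in\mathcal E_\mu$, a problem (1) with $B$ linear, monotone and $L$-Lipschitz, and starting points for which $\|x_n\|\to\infty$.*

### 3.1. Norms with a prescribed orbit

Write $\tau_n=\lambda_{n-1}$, $t_n=\tau_1+\dots+\tau_n$ and $t_0=0$. For any sequence, put $\Delta y_n=y_n-y_{n-1}$. Replacing $(\lambda_n,A,B,L)$ by $(c\lambda_n,A/c,B/c,L/c)$ changes neither the iterates, nor (R), nor $L\varrho$. We may therefore assume $\tau_n\le\frac12$. In this subsection we also assume $t_n\to\infty$.

Hilbert norms are written $|\cdot|$. We regard $\mathbb C$ as the Euclidean plane, so that $\det(a,b)=\langle ia,b\rangle$. Constants $C$, and those implicit in $O(\cdot)$ and $\asymp$, do not depend on running indices. We write $m\wedge n$ and $m\vee n$ for the minimum and maximum.

Let $H$ be a countable Hilbert sum of copies of $\mathbb C$ and $\mathbb R$. A *track* in $H$ is a sequence $(\xi_n,\gamma_n,e_n)_{n\ge0}$ in $H\times H\times\mathbb R$. The $\xi_n$ will be the iterates, and $\xi_n+\gamma_n$ will be the values of $J$. We call $e_n$ the *levels* of the track, and

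$$\Gamma_{mn}=\langle\gamma_n-\gamma_m,\xi_n\rangle+e_m-e_n$$

its *gaps*. In a direct sum of tracks the levels are added, and hence so are the gaps.

The *natural* levels are $e_n=\sum_{j=1}^n\langle\Delta\gamma_j,\xi_j\rangle$. For these,

$$\Gamma_{mn}=\sum_{(j,l)\in P(m,n)}\langle\Delta\gamma_j,\Delta\xi_l\rangle,\qquad
P(m,n)=\begin{cases}\{(j,l):m<j<l\le n\},&m\le n,\\ \{(j,l):n<l\le j\le m\},&m>n.\end{cases} \tag{9}$$

If moreover $\langle\Delta(\xi_j+\gamma_j),\xi_j\rangle=0$ for all $j$, the natural levels are

$$e_n=\tfrac12|\xi_0|^2-\tfrac12|\xi_n|^2-\tfrac12\sum_{j=1}^n|\Delta\xi_j|^2. \tag{10}$$

Suppose that the first summand of $H$ is $\mathbb C$, and put $B_\kappa(u,\xi')=(\kappa iu,0)$. A track is *$\kappa$-admissible* if it has the following three properties:

- $\gamma_n\to0$.
- Each coordinate of $\xi_n$ is bounded in $n$.
- There is a maximally monotone $A_0$ on $H$ with $0\in A_00$ such that, with $y_n=\xi_n+\gamma_n$ and $\xi_{-1}=\xi_0$,

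$$y_n-\lambda_nB_\kappa\xi_n-\lambda_{n-1}B_\kappa\Delta\xi_n\in y_{n+1}+\lambda_nA_0\xi_{n+1}\qquad(n\ge0). \tag{11}$$

On a summand where $B_\kappa$ vanishes, (11) reads $-\Delta y_n\in\tau_nA_0\xi_n$ for $n\ge1$.

**Lemma 3.7.** *Let $\mu>1$ and $0\le\kappa<\mu L$. Suppose that a $\kappa$-admissible track has convergent levels and satisfies $\Gamma_{mn}\ge(s_m-s_n)^2$, where $s_n\in(0,1]$ decreases strictly to $0$. Then there are an equivalent norm on $E=\mathbb R\oplus H$, a maximally monotone $A$, and $R>0$ such that:*

- *$E\in\mathcal E_\mu$;*
- *$B=0\oplus B_\kappa$ is monotone and $L$-Lipschitz, and $\Omega\neq\emptyset$;*
- *the points $x_n=(R,\xi_n)$ satisfy (2).*

**Proof.** Subtracting a constant, assume $e_n\to0$. Put $\delta_n=\frac12\min_{m\ne n}(s_m-s_n)^2$. Then $0<\delta_n\le1$, $\delta_n\to0$, and $\Gamma_{mn}\ge\delta_m+\delta_n$ for $m\ne n$. Choose $\alpha\ge0$ and $\epsilon\in(0,1)$ with

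$$\kappa\le(1+\alpha)L,\qquad1+\alpha+\epsilon\le\mu(1-\epsilon).$$

Write $x=(\rho,\xi)$, and let $u$ be the first coordinate of $\xi$. Consider the quadratic forms

$$q_n(x)=\frac{\rho\langle\gamma_n,\xi\rangle}R-\frac{e_n\rho^2}{R^2}\quad(n\ge0),\qquad q_{-1}(x)=\frac\alpha2|u|^2-\frac\epsilon4\rho^2.$$

Take $R$ so large that $|q_n|\le\frac\epsilon4|\cdot|^2$ and $q_{-1}(x_n)\le-1$ for all $n\ge0$. Note that $q_n(x_n)-q_m(x_n)=\Gamma_{mn}$ for $m,n\ge0$.

Each coordinate of $x_n$ is bounded. Hence there is a diagonal quadratic form $Q$, with strictly positive coefficients tending to zero, such that $Q\le\frac\epsilon4|\cdot|^2$ and $Q(x_n)\le1$ for all $n$.

We smooth the maximum of the $q_m$ by random perturbation, a standard device (compare [4]). Let $\delta_{-1}=1$, and let $\vartheta_m$, $m\ge-1$, be independent and uniformly distributed on $[-1,1]$. Set

$$\tilde q_m=q_m+\delta_m\vartheta_mQ,\qquad\tilde q_\infty=0,\qquad g=\mathbb E\max_{-1\le m\le\infty}\tilde q_m,\qquad\|x\|^2=|x|^2+2g(x).$$

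The maximum is attained, because $\tilde q_m\to0$ in operator norm.

*Convexity.* Each $\tilde q_m+\frac\epsilon2|\cdot|^2$ is a nonnegative quadratic form. Hence $\|\cdot\|^2-(1-\epsilon)|\cdot|^2$ is convex. The function $g$ is even and 2-homogeneous, and $\max\{0,q_{-1}\}\le g\le\frac{\alpha+\epsilon}2|\cdot|^2$. So $\|\cdot\|$ is a norm, and

$$|x|^2\le\|x\|^2\le(1+\alpha+\epsilon)|x|^2,\qquad\|x\|^2\ge(1+\alpha)|u|^2. \tag{12}$$

It follows that $\|\frac{x+y}2\|^2\le\frac12\|x\|^2+\frac12\|y\|^2-\frac1{4\mu}\|x-y\|^2$. Thus $E$ is 2-uniformly convex.

*Differentiability.* Fix $x\ne0$. Since $Q(x)>0$, almost surely the numbers $\tilde q_m(x)$ are distinct, and the maximum is attained at a single index $m_0$. The index set $\{-1,0,\dots,\infty\}$ is compact, so maximizing indices $m_t$ at $x+tv$ tend to $m_0$ as $t\to0$. The increment of the maximum from $x$ to $x+tv$ lies between those of $\tilde q_{m_0}$ and $\tilde q_{m_t}$. Thus the maximum is almost surely Gâteaux differentiable at $x$.

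By dominated convergence, $g$ is Gâteaux differentiable at $x$, and clearly also at $0$. Its gradient is bounded on bounded sets. Hence $J=I+\nabla g$, and $\phi(x,y)\ge(1-\epsilon)|x-y|^2\ge\|x-y\|^2/\mu$.

*Continuity of $J$.* Each $\tilde q_m$ is weakly sequentially continuous, and $\tilde q_m\to0$ uniformly on bounded sets. So their maximum is weakly sequentially continuous, and so is $g$. Convexity of $\|\cdot\|^2$ gives

$$\langle\nabla g(x),v\rangle\le g(x+v)-g(x)+\tfrac12|v|^2.$$

Suppose that $x^j\rightharpoonup x$ and $\nabla g(x^j)\rightharpoonup\gamma$. Apply this inequality at $x^j$ with $v$ fixed. In the limit it shows that $\gamma=\nabla g(x)$. Next apply it with $v^j=\nabla g(x^j)-\gamma\rightharpoonup0$. This gives $|v^j|^2\le\frac12|v^j|^2+o(1)$.

Thus $\nabla g$ is sequentially weak-to-norm continuous. By weak sequential compactness, it is uniformly continuous on bounded sets. With Lemma 2.1, this proves $E\in\mathcal E_\mu$.

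*The orbit.* For finite $m\ge0$ with $m\ne n$,

$$\tilde q_n(x_n)-\tilde q_m(x_n)\ge\Gamma_{mn}-\delta_m-\delta_n\ge0.$$

Letting $m\to\infty$ gives $\tilde q_n(x_n)\ge0\ge\tilde q_{-1}(x_n)$. So $g(x_n)=q_n(x_n)$, while $g\ge q_n$ everywhere. Therefore $\nabla g(x_n)=\nabla q_n(x_n)$, and the $H$-component of $Jx_n$ is $\xi_n+\gamma_n$.

Let $A(\rho,\xi)=\mathbb R\times A_0\xi$ if $\rho=R$, and $A(\rho,\xi)=\emptyset$ otherwise. This operator is maximally monotone, $(R,0)\in\Omega$, and (11) gives (2). Finally, $B$ is skew, and (12) gives $|\langle Bx,x'\rangle|\le\kappa|u||u'|\le L\|x\|\|x'\|$. ∎

Our tracks will initially have slightly negative gaps. The next two lemmas correct this by adding coordinates.

A *scale* is a 1-Lipschitz function $\ell:[0,\infty)\to[1,\infty)$. Given a scale, put

$$h_n=\tau_n/\ell(t_n),\qquad\sigma_n=h_1+\dots+h_n,\qquad\sigma_0=0.$$

Then $h_n\le\frac12$. Also $\sigma_n\to\infty$, because $\sum\tau_n/(\ell(0)+t_n)=\infty$. Moreover,

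$$|\Delta\log\ell(t_n)|\le2h_n\operatorname{Lip}\big(\ell|_{[t_{n-1},t_n]}\big). \tag{13}$$

Indices $0=a_1<a_2<\cdots$ are *sparse* if $t_{a_{k+1}}-t_{a_k}$ is nondecreasing and $\sigma_{a_{k+1}}-\sigma_{a_k}\ge2$. We call $[a_k,a_{k+1})$ the $k$th *period*. Let $s$ be the piecewise linear function with $s(t_{a_k})=k^{-1/2}$, and put $s_n=s(t_n)$. The function $s$ is convex and strictly decreasing. We have $s_n^2\asymp1/k$ in the $k$th period, and $s_m\asymp s_n$ when $|\sigma_m-\sigma_n|$ is bounded.

Let $X$ be a set of positive indices with at most one member in each period. Put

$$h'_n=h_n+\mathbf 1_X(n),\qquad\Theta_{mn}=\min\Big\{1,\sum_{(j,l)\in P(m,n)}h_jh'_l\Big\}.$$

Call $(m,n)$ *near* if $|\sigma_m-\sigma_n|\le\frac32$, and *far* otherwise. For near pairs, the sum in this definition is bounded, so it is at most $C\Theta_{mn}$. For far pairs, the indices $j$ between $m$ and $n$ with $\frac12\le|\sigma_j-\sigma_n|\le\frac32$ satisfy $\sum h_j\ge\frac12$. These indices alone give

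$$\Theta_{mn}\ge\tfrac14\qquad\text{for far pairs.} \tag{14}$$

**Lemma 3.8.** *Given a scale, sparse indices and $X$, there are $v_n,p_n\in\ell_2(\mathbb C)$ and a bounded skew operator $S$ such that $\Delta p_n=\tau_nSv_n$ and*

$$|v_n|+|p_n|\le Cs_n,\qquad|\Delta v_n|\le Cs_nh'_n,\qquad\langle p_n-p_m,v_n\rangle\ge s_n^2\Theta_{mn}/C.$$

**Proof.** For $n\le0$, use the auxiliary values $\tau_n=\frac12$ and $h_n=h'_n=\tau_n/\ell(0)$, and extend $\sigma_n$ by $\Delta\sigma_n=h_n$.

Fix an integer $r\ge0$, and choose $n(r)\ge0$ with $|\sigma_{n(r)}-r|\le\frac12$. Put $\omega_r=1/\ell(t_{n(r)})$ and $g_j=\omega_r\tau_j$. Define $\theta_j$ by $\theta_{n(r)}=0$ and $\Delta\theta_j=h'_j$. When $|\sigma_j-r|\le10$, we have $|\theta_j|\le C$ and, by (13), $g_j\asymp h_j$.

Let $\chi(x)=\min\{1,(3-|x|)_+\}$, $\chi_j=\chi(\sigma_j-r)$ and $\tilde\chi_j=\chi(\sigma_j-r-6)$. Define

$$Z=\sum_jg_j\chi_j(1+i\theta_j),\qquad U_n=\chi_n(1+i\theta_n)-\frac{\tilde\chi_nZ}{\sum_jg_j\tilde\chi_j},\qquad Y_n=\sum_{j\le n}g_jU_j.$$

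Both $U_n$ and $Y_n$ vanish unless $-3<\sigma_n-r<9$. Also $|U_n|+|Y_n|\le C$ and $|\Delta U_n|\le Ch'_n$.

The points $Y_n$ follow a convex arc from $0$ to $Z$ and return along its chord. Let $n^*$ be the last index with $\sigma_{n^*}<r+3$, and choose $n_*$ with $\sigma_{n_*}\le r-3$. Then $Y_{n_*}=0$, $Y_{n^*}=Z$, and $Y_m\in[0,Z]$ for $m>n^*$. We claim that

$$G_{mn}:=\langle iY_n-iY_m,U_n\rangle=\det(U_n,Y_m-Y_n)\ge0.$$

There are three cases.

- If $m,n\le n^*$, then $G_{mn}=\chi_n\sum_{(j,l)\in P(m,n)}g_j\chi_jh'_l$.
- If $n\le n^*<m$, then $G_{mn}$ is a convex combination of $G_{n_*n}$ and $G_{n^*n}$.
- If $n>n^*$, then $G_{mn}$ is a nonnegative multiple of $\det(Y_m,Z)$. This determinant is zero for $m>n^*$. For $m\le n^*$ it equals $\sum_{j\le m<l}g_jg_l\chi_j\chi_l(\theta_l-\theta_j)\ge0$.

Now suppose $|\sigma_n-r|\le\frac12$. Then $\chi_j=1$ whenever $|\sigma_j-\sigma_n|\le\frac32$. The first case and the argument for (14) give $G_{mn}\ge\Theta_{mn}/C$ for $m\le n^*$. The pairs $(n_*,n)$ and $(n^*,n)$ are far, so the second case gives the same bound for $m>n^*$.

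Finally, restore the index $r$ and set

$$v_n=(s_{n(r)}U^r_n)_{r\ge0},\qquad p_n=(is_{n(r)}Y^r_n)_{r\ge0},\qquad S=\operatorname{diag}(i\omega_r).$$

For each $n$, only boundedly many coordinates are nonzero, and $s_{n(r)}\asymp s_n$ for these. At least one $r$ satisfies $|\sigma_n-r|\le\frac12$. All the assertions follow. ∎

For $\eta>0$, let $\mathcal V_\eta$ be the track $(\eta v_n,-\eta v_n)$ with natural levels, which are given by (10). Put $\iota_{mn}=1$ if $X$ meets $(m\wedge n,m\vee n]$, and $\iota_{mn}=0$ otherwise. By (9), the gaps of $\mathcal V_\eta$ satisfy

$$\Gamma^{\mathcal V}_{mn}\ge-C\eta^2s_n^2(\Theta_{mn}+\iota_{mn})\qquad\text{for near pairs,} \tag{15}$$

with $C$ independent of $\eta$.

**Lemma 3.9.** *Let $\mathcal T$ be a $\kappa$-admissible track. Suppose that, for some $\eta>0$, the track $\mathcal T\oplus\mathcal V_\eta$ has convergent levels and gaps*

$$\Gamma_{mn}\ge-Cs_{m\wedge n}^2\Theta_{mn}. \tag{16}$$

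*Then $\mathcal T$ is a direct summand of a $\kappa$-admissible track with convergent levels and gaps at least $(s_m-s_n)^2$.*

**Proof.** Let $M>0$. In $\mathcal V_\eta$, replace $-\eta v_n$ by $Mp_n-\eta v_n$ and keep the levels. This summand now satisfies (11) with the skew operator $-(M/\eta)S$. Its gaps increase by $M\eta\langle p_n-p_m,v_n\rangle\ge M\eta s_n^2\Theta_{mn}/C$.

Add also the real track $(s_n,2Ms_n,Ms_n^2)$, whose gaps are $M(s_m-s_n)^2$. Since $s$ is convex and decreasing, the points $(s_n,-(1+2M)\Delta s_n/\tau_n)$, $n\geq1$, form a monotone set together with $(0,0)$. So this summand satisfies (11) with any maximally monotone extension of that set.

Finally, $s_{m\wedge n}^2\Theta_{mn}\le2s_n^2\Theta_{mn}+2(s_m-s_n)^2$. Hence the total gaps are at least $(s_m-s_n)^2$ when $M$ is large. ∎

The last ingredient is a vector of almost unit length that passes through a succession of rotating planes. Call a scale *slow* if $\sum h_n^2<\infty$ and $\operatorname{Lip}(\ell|_{[t,\infty)})\to0$ as $t\to\infty$.

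**Lemma 3.10.** *For a slow scale there are numbers $\epsilon_n\downarrow0$ and, for each $r\ge1$, a finite interval of indices $I_r$, a number $\omega_r\in(0,1]$, and complex sequences $c^r_n,\gamma^r_n$ with the following properties.*

1. *Each $n$ lies in at most three of the $I_r$. The sequences $c^r_n,\gamma^r_n$ and their differences vanish outside $I_r$.*
2. *$\Delta(c^r_n+\gamma^r_n)=i\omega_r\tau_nc^r_n$.*
3. *$|c^r_n|\le C$, $|\Delta c^r_n|\le Ch_n$, $|\gamma^r_n|\le\epsilon_n$ and $|\Delta\gamma^r_n|\le\epsilon_nh_n$.*
4. *$\big|\sum_r|c^r_n|^2-1\big|\le\epsilon_n$, and $\max_n|c^r_n|\to1$ as $r\to\infty$.*
5. *If $\ell(t_n)=1$ for infinitely many $n$, then $\omega_r=1$ for infinitely many $r$.*

**Proof.** Choose positive integers $N_r\to\infty$, $r\ge0$, with $N_r\le N_{r+1}\le N_r+1$. Let them grow so slowly that

$$h_n+\operatorname{Lip}\big(\ell|_{[t_{n-1},t_n]}\big)\le CN_r^{-3}\qquad\text{whenever }n\ge1\text{ and }\sigma_n>r-1.$$

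Put $\nu_0=0$ and $\nu_{r+1}=\nu_r+N_r$. For $r\ge1$, let

$$I_r=\{n:\nu_{r-1}<\sigma_n\le\nu_{r+1}+\tfrac12\},\qquad\omega_r=1/\min_{n\in I_r}\ell(t_n).$$

This gives property 5 and the first part of property 1.

Let $\psi_r=\sin(\frac\pi2\varphi_r)$, where $\varphi_r$ is the piecewise linear hat function with support $[\nu_{r-1},\nu_{r+1}]$ and value $1$ at $\nu_r$. Then $\sum_r\psi_r^2=1$ on $[\nu_1,\infty)$.

Fix $r$, and write $N=N_r$ and $F(\sigma)=\psi_r(\sigma)e^{i\sigma}$. By (13), $\omega_r\tau_n=h_n(1+O(N^{-2}))$ on $I_r$. Hence, for $n\in I_r$,

$$i\omega_r\tau_nF(\sigma_n)-\Delta F(\sigma_n)=-\int_{\sigma_{n-1}}^{\sigma_n}\psi_r'(\sigma)e^{i\sigma}\,d\sigma+O(h_nN^{-2}). \tag{17}$$

The left side vanishes outside $I_r$. The supremum and the total variation of $\psi_r'$ are $O(1/N)$. So the left side of (17) is $O(h_n/N)$, and integration by parts shows that all its partial sums are $O(1/N)$.

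In particular, $\omega_r\sum_n\tau_nF(\sigma_n)=O(1/N)$, while $\omega_r\sum_n\tau_n\psi_r(\sigma_n)\asymp N$. The quotient $z$ of these two sums is therefore $O(N^{-2})$. Define

$$c^r_n=F(\sigma_n)-z\psi_r(\sigma_n),\qquad\gamma^r_n=i\omega_r\sum_{j=1}^n\tau_jc^r_j-c^r_n.$$

Property 2 holds by definition. Since $\sum_j\tau_jc^r_j=0$, the rest of property 1 holds as well. The estimates above give

$$\gamma^r_n=O(1/N),\qquad\Delta\gamma^r_n=O(h_n/N),\qquad|c^r_n|=\psi_r(\sigma_n)+O(N^{-2}).$$

Also $|\Delta c_n^r|\le Ch_n$. As $N_r\to\infty$, properties 3 and 4 follow. ∎

### 3.2. Proof of Theorem 3.5

If $\sum\lambda_n<\infty$, take $E=\mathbb R$, $A=I$ and $x_0=1$. Then $x_n\to\prod_{n\ge0}(1+\lambda_n)^{-1}>0$, which is not a solution. Assume from now on that $t_n\to\infty$.

Since (R) fails, for each $\delta>0$ the set $\{t_n:\tau_n\ge\delta\}$ misses arbitrarily long intervals of $[0,\infty)$. So, for every $W\ge1$, there are arbitrarily large $m$ such that $\tau_n<\delta$ whenever $|t_n-t_m|\le W$. For such $m$,

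$$\sum_n\tau_n^2\big(1+|t_n-t_m|/k\big)^{-2}\le\delta(2W+1)+Ck^2/W.$$

Choosing first $W$ and then $\delta$, we find $m_1<m_2<\cdots$ for which the left side, with $m=m_k$, is at most $2^{-k}$. Put

$$\ell(t)=\inf_k\big(1+|t-t_{m_k}|/k\big).$$

Then $\sum h_n^2\le1$ and $\ell(t_{m_k})=1$. On $[t_{m_k},\infty)$, the terms with index below $k$ can be omitted from the infimum, so $\ell$ is $1/k$-Lipschitz there. Thus $\ell$ is a slow scale.

Apply Lemma 3.10. Select infinitely many $r$ with $\omega_r=1$ whose intervals $I_r$ are pairwise disjoint and nonadjacent. Define $c_n\in\ell_2(\mathbb C)$ as follows. Its first coordinate is the sum of the selected $c^r_n$, and each remaining $c^r_n$ has a coordinate of its own. Define $\gamma_n$ in the same way.

Let $\mathcal T$ be the track $(c_n,\gamma_n)$ with natural levels. It is $0$-admissible, with a bounded diagonal skew operator $A_0$, and (10) applies to it. The first coordinate of $c_n$ is zero infinitely often, and its modulus has upper limit $1$. So $\{c_n\}$ has no weak limit.

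Take $X=\emptyset$. Choose sparse indices growing so fast that

$$\epsilon_n+\sum_{j>n}h_j^2\le Cs_n^2.$$

By (10) and Lemmas 3.8 and 3.10, the levels of $\mathcal T\oplus\mathcal V_1$ equal a constant plus $O(s_n^2)$. Also,

$$|\langle\gamma_n-\gamma_m,c_n\rangle|+|\langle v_n-v_m,v_n\rangle|\le Cs_{m\wedge n}^2.$$

Together with (14), this proves (16) for far pairs. For near pairs, (16) follows from (9), (15) and the bound $|\Delta\gamma_j||\Delta c_l|\le Cs_j^2h_jh_l$.

Now apply Lemma 3.9, and then Lemma 3.7 with $\kappa=0$ and $L=1$. We obtain an orbit of (2), with $B=0$, that has $c_n$ as a component. It has no weak limit. ∎

### 3.3. Proof of Theorem 3.6

Fix $\kappa<\mu L$ with $\kappa\varrho>1$. By Lemma 2.3, $\limsup\lambda_n>0$, so $t_n\to\infty$. We construct an orbit that gains energy of order $1/k$ in the $k$th period, and we store the gains in the vector of Lemma 3.10.

**Step 1: finite blocks of steps.** Choose $K$ with $(1-1/K)\kappa\varrho>1$. Take a nearly maximizing vector in the definition of $\varrho$. From the corresponding sum, delete the terms in the residue class modulo $K$ that contributes least. At least the fraction $1-1/K$ of the sum remains, and the remaining form splits into blocks of at most $K$ variables.

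Consequently, along a sequence $a\to\infty$, the $K\times K$ Jacobi matrix with off-diagonal entries $\tau_{a+1},\dots,\tau_{a+K-1}$ has largest eigenvalue at least $(1-1/K)\varrho-o(1)$. Pass to a convergent subsequence of these matrices. Take an irreducible block of the limit whose largest eigenvalue $\Lambda$ exceeds $1/\kappa$.

This block has size $N\ge2$, positive off-diagonal entries $\pi_j$, and a positive unit eigenvector $(d_1,\dots,d_N)$ for $\Lambda$. In particular,

$$2\sum_{j<N}\pi_jd_jd_{j+1}=\Lambda,\qquad\pi_{N-1}d_{N-1}=\Lambda d_N.$$

Hence there are $\beta>0$ and infinitely many indices $a$ such that

$$\begin{gathered}
\tau_{a+j}\ge\beta\quad(1\le j<N),\qquad\kappa\sum_{j<N}\tau_{a+j}d_jd_{j+1}-\tfrac12\ge3\beta,\\
(\kappa\tau_{a+N-1}d_{N-1}-d_N)d_N\ge2\beta.
\end{gathered} \tag{18}$$

**Step 2: scales.** Apply Lemma 3.10 to the slow scale $\ell^0(t)=(1+t)^{2/3}$, and denote its increments and their sums by $h^0_n$ and $\sigma^0_n$. Put $a_1=0$. Choose $a_2<a_3<\cdots$ satisfying (18) and growing so fast that:

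- $t_{a_{k+1}}-t_{a_k}$ is nondecreasing, and $\sigma^0_{a_{k+1}}-\sigma^0_{a_k+N+1}\ge2$;
- $\epsilon_n+\sum_{j\ge n}(h^0_j)^2\le k^{-3}$ for $n\ge a_k$ and $k\ge2$;
- no $I_r$ meets three periods.

Put $b_k=a_k+N$, $X=\{b_k:k\ge2\}$, and

$$\ell(t)=\min\Big\{\ell^0(t),\ 1+\min_k|t-t_{a_k}|\Big\}.$$

From now on $h_n$, $\Theta_{mn}$, near and far pairs, and Lemma 3.8 refer to the scale $\ell$. Since $h_n\ge h^0_n$, the indices $a_k$ are sparse. Moreover, for $k\ge2$,

$$\sum_{a_k<n\le a_{k+1}}(h'_n)^2\le C,\qquad h_n\ge h_*:=\frac\beta{1+N}\quad(a_k<n<b_k). \tag{19}$$

**Step 3: the component on which $B$ acts.** Define

$$\Delta u_{a_k+j}=(-1)^kk^{-1/2}(-i)^jd_j\qquad(k\ge2,\ 1\le j\le N),$$

and $\Delta u_n=0$ otherwise. The quarter turns $(-i)^j$ also form the critical mode in the constant-step example of [16]. Put

$$u_n=-\sum_{j>n}\Delta u_j,\qquad\gamma^u_n=\kappa i\tau_n\Delta u_n-u_n.$$

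The alternating series estimate gives $|u_n|+|\gamma^u_n|\le Cs_n$. Relation (11) holds with $A_0=-\kappa i$, because both sides equal $-\lambda_n\kappa iu_n$.

Let $\mathcal U$ be the track $(u_n,\gamma^u_n,e^u_n)$, where $e^u_n$ is the natural level minus $\sum_{k\ge2,\ b_k\le n}\beta/k$. Summation by parts shows that the natural level equals

$$\text{const}+\langle\gamma^u_n,u_n\rangle+\tfrac12|u_n|^2-\sum_{j=1}^n\Big(\kappa\tau_{j-1}\langle i\Delta u_{j-1},\Delta u_j\rangle+\tfrac12|\Delta u_j|^2\Big).$$

Since $\langle i(-i)^{j-1},(-i)^j\rangle=-1$, it follows from (18) that, in the $k$th period,

$$e^u_n=\text{const}+\sum_{2\le r<k}D_r+O(1/k),\qquad\text{where }\ \frac{2\beta}r\le D_r\le\frac Cr. \tag{20}$$

We claim that the gaps of $\mathcal U$ satisfy

$$\Gamma^u_{mn}\ge s_n^2\big(\iota_{mn}/C-C\Theta_{mn}\big)\qquad\text{for near pairs.} \tag{21}$$

For a near pair, the interval $(m\wedge n,m\vee n]$ meets at most one of the sets $\{a_k+1,\dots,b_k+1\}$, $k\ge2$. If it meets none, then $\Gamma^u_{mn}=\iota_{mn}=0$. Suppose it meets the $k$th. Then $s_n^2\asymp1/k$ and $\Gamma^u_{mn}=O(1/k)$. This proves (21) when $\Theta_{mn}\ge h_*^2$.

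Let $\Theta_{mn}<h_*^2$. A nonzero term in (9) requires $a_k<j\le b_k+1$ and $a_k<l\le b_k$. If also $j<b_k$, then $h_jh'_l\ge h_*^2$ by (19) and $h'_{b_k}\ge1$, which is impossible. So only $j\in\{b_k,b_k+1\}$ can occur, and then $l\le j$.

If $m<n$, there are no such pairs in $P(m,n)$. The correction of the levels then gives $\Gamma^u_{mn}=\iota_{mn}\beta/k$.

If $m>n$, then $l<b_k$ is impossible, since $(l,l)$ would also lie in $P(m,n)$. The pair $(b_k+1,b_k)$ contributes zero. The pair $(b_k,b_k)$ is present exactly when $\iota_{mn}=1$, and it contributes

$$k^{-1}(\kappa\tau_{b_k-1}d_{N-1}-d_N)d_N\ge2\beta/k.$$

The correction of the levels subtracts $\iota_{mn}\beta/k$. Thus $\Gamma^u_{mn}\ge\iota_{mn}\beta/k$ in this case too, and (21) is proved.

**Step 4: storing the gains.** By (15), (19) and (21), we can fix $\eta>0$ so small that $\mathcal U\oplus\mathcal V_\eta$ satisfies (16) for near pairs, and

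$$D'_k:=\frac{\eta^2}2\sum_{a_k<j\le a_{k+1}}|\Delta v_j|^2\le\frac\beta k\qquad(k\ge2).$$

Put $W_k=\sum_{2\le r<k}(D_r-D'_r)$. Then

$$W_k\to\infty,\qquad0\le W_{k+1}-W_k\le C/k,\qquad W_k\le Ck.$$

By (10) and (20), the levels of $\mathcal U\oplus\mathcal V_\eta$ in the $k$th period equal $\text{const}+W_k+O(1/k)$.

Let $k(r)$ be the number of the first period that meets $I_r$. Let $\mathcal C$ be the track

$$c_n=\big(\sqrt{2W_{k(r)}}\,c^r_n\big)_{r\ge1},\qquad\gamma^c_n=\big(\sqrt{2W_{k(r)}}\,\gamma^r_n\big)_{r\ge1},$$

with natural levels. For $n$ in the $k$th period and every $l$, Lemma 3.10 and the choices in Step 2 give

$$\tfrac12|c_n|^2=W_k+O(1/k),\qquad\sum_{j>n}|\Delta c_j|^2\le C\sum_{r\ge k}r^{-2}=O(1/k), \tag{22}$$

$$|\gamma^c_n|+|\langle\gamma^c_n,c_l\rangle|\le Cs_n^2,\qquad|\langle\Delta\gamma^c_n,\Delta c_l\rangle|\le Cs_n^2h_nh_l. \tag{23}$$

In (23) we used that only coordinates $r$ with $n\in I_r$ contribute.

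Each coordinate of $c_n$ is nonzero for only finitely many $n$. So $\mathcal T=\mathcal U\oplus\mathcal C$ is $\kappa$-admissible, with the skew operator $\operatorname{diag}(-i\omega_r)$ on $\mathcal C$.

By (10) and (22), the levels of $\mathcal C$ equal $\text{const}-W_k+O(1/k)$. The levels of $\mathcal T\oplus\mathcal V_\eta$ therefore equal a constant plus $O(s_n^2)$. By (23) and the bounds on $u_n$, $\gamma^u_n$ and $v_n$, all its gaps are $O(s_{m\wedge n}^2)$. With (14), this gives (16) for far pairs. For near pairs, (16) follows from the choice of $\eta$, together with (9) and (23).

Lemmas 3.9 and 3.7 now produce an orbit of (2) that has $c_n$ as a component. By (12) and (22), $\|x_n\|\ge|c_n|\to\infty$. ∎

Theorems 3.2, 3.5 and 3.6 combine into the following characterization.

**Corollary 3.11.** *Let $\mu>1$ and $L\ge0$, and let $\{\lambda_n\}$ be bounded and positive with $\mu L\varrho\ne1$. The following are equivalent.*

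1. *For every $E\in\mathcal E_\mu$, every problem (1) and all starting points, (2) converges weakly to a solution.*
2. *Condition (R) holds and $\mu L\varrho<1$.*

## 4. Application

For composite convex minimization, (R) can be weakened further. The next theorem extends [3, Theorem 4.1], which assumes (4).

**Theorem 4.1.** *Let $E\in\mathcal E_\mu$. Let $f:E\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and let $g:E\to\mathbb R$ be convex with $L$-Lipschitz gradient. Suppose that $F=f+g$ has a minimizer. If $\mu L\varrho<1$ and $\sum\lambda_n=\infty$, then (2), with $A=\partial f$ and $B=\nabla g$, converges weakly to a minimizer of $F$.*

**Proof.** We may assume $\min F=0$. Since $w_{j+1}\in\partial F(x_{j+1})$, (7) gives $\sum\lambda_jF(x_{j+1})<\infty$.

For large $m$, let $l$ be the largest index with $\sum_{j=l}^{m-1}\lambda_j\ge1$. This sum is at most $1+\sup\lambda_j$, and $l\to\infty$ as $m\to\infty$. Let $n=n(m)$ minimize $F(x_n)$ over $l<n\le m$. Then

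$$F(x_n)\le\sum_{j\ge l}\lambda_jF(x_{j+1})\to0.$$

Moreover, $\langle w_{j+1},x_n-x_{j+1}\rangle\le F(x_n)$. So (8) gives $\|x_m-x_{n(m)}\|\to0$. By weak lower semicontinuity, every weak cluster point of $\{x_m\}$ minimizes $F$. Theorem 3.1 and Lemma 2.2 finish the proof. ∎

## 5. Examples

In the following examples, convergence means weak convergence to a solution for every problem (1) in every space of $\mathcal E_\mu$. We use the fact that changing the steps by a null sequence does not change $\varrho$.

**Example 5.1.** Let the steps alternate between $\alpha$ and $\beta$. Lemma 2.3 and long constant test vectors give $\varrho=\alpha+\beta$. Convergence holds if $\mu L(\alpha+\beta)<1$, and for $\mu>1$ it fails if $\mu L(\alpha+\beta)>1$. In particular, the constant-step threshold $1/(2\mu L)$ is sharp for every $\mu>1$.

**Example 5.2.** Let the $k$th group of three steps be $\alpha,\alpha,1/k$. Then $\varrho=\sqrt2\,\alpha$, and convergence holds if $\sqrt2\,\mu L\alpha<1$. So Theorem 3.2 is strictly stronger than Corollary 3.3.

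**Example 5.3.** Let the $k$th group consist of one step $\alpha$ followed by $k$ steps $1/k$. Then $\varrho=\alpha$ and (R) holds, so convergence holds if $\mu L\alpha<1$. With $k^2$ steps $1/k$ instead, (R) fails. Convergence then fails for every $\mu>1$, even when $B=0$.

**Example 5.4.** Let $\lambda_n=1/\log(n+3)$ and $B=0$. Since $\sum\lambda_n^2=\infty$, the iterates converge weakly to a solution in every Hilbert space [6]. By Theorem 3.5, for each $\mu>1$ there is a solvable problem in a space of $\mathcal E_\mu$ with an orbit that has no weak limit.
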